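\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sym}{sym}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Sharp contrast thresholds for the bending-torsion model of two-material rods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the rod model optimized by Dondl, Maione and Wolff-Vorbeck, whose two materials have isotropic and proportional stored energies, when the stiffness ratio $c$ tends to zero with the thickness $h$.
If $\sqrt c\,|\log h|\to\infty$, the model is the $\Gamma$-limit of nonlinear elasticity for all cross-sectional designs of a given volume fraction.
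For stored energies that soften at large strain this condition is also necessary, even among designs of bounded perimeter.
We then consider well separated convex fibre strands of relative size $\rho$ and show, without the softening assumption, that the model holds if and only if $h=o(c+\rho\sqrt c)$.
For such strands the model thus reaches twist-to-bend ratios of every order $o(1/h)$, and no larger ones.
\end{abstract}
\maketitle

\section{Introduction}

A rod can be made stiff in bending and compliant in torsion by embedding strands of a stiff material in a soft one, as many plant stems do. Dondl, Maione and Wolff-Vorbeck \cite{DMW} obtained such arrangements numerically by optimizing the rigidities of a one-dimensional rod model. With a stiffness ratio $c=0.1$ they found twist-to-bend ratios of up to $3.24$. Their model predicts arbitrarily large ratios as $c\to0$, but its derivation sends the thickness $h$ to zero while $c$ and the design stay fixed. We determine how far this restriction can be relaxed.

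The derivation of the bending-torsion theory by $\Gamma$-convergence is due to Mora and M\"uller \cite{MM} and rests on the rigidity estimate of Friesecke, James and M\"uller \cite{FJM}. Neukamm \cite{N} treated composites that are periodic along the axis, and Marohni\'c and Vel\v{c}i\'c \cite{MV} arbitrary sequences of composites. In these results the contrast stays bounded. For degenerating contrast, Paroni and Sili \cite{PS} found non-local effects at the scale $c=h^2$ in linear elasticity. The rigidity of nonlinearly elastic bodies with stiff layers or fibres was studied in \cite{CK,EKR}.

As in \cite{DMW}, the rod occupies $(0,L)\times hS$, where $S\subset\R^2$ is a bounded connected Lipschitz domain. Its energy density is $u(x_2,x_3)W(F)$ with $c\le u\le1$. Throughout, $W:\mathbb M^{3\times3}\to[0,+\infty]$ has the following properties:
\begin{itemize}
\item[1.] $W$ is continuous, and of class $C^2$ near $SO(3)$;
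\item[2.] $W(RF)=W(F)$ for all $F$ and all $R\in SO(3)$;
\item[3.] $W(\Id)=0$ and $W(F)\ge C^{-1}\dist^2(F,SO(3))$ for all $F$;
\item[4.] $W(FR)=W(F)$ for all $F$ and all $R\in SO(3)$.
\end{itemize}

Our first result, Theorem \ref{thm:all}, states that the model remains correct for \emph{every} sequence of designs of fixed volume fraction if
\begin{equation}\label{eq:log}
\sqrt c\,|\log h|\to\infty .
\end{equation}
If $W$ softens at large strain, this logarithmic condition cannot be weakened, and a bound on the perimeter does not help. A chain of soft squares touching at their corners then stores a fixed part of the torsional energy at strains where the linearization of $W$ is wrong.

Our second result, Theorem \ref{thm:strands}, concerns well separated convex strands of size $\rho$, an idealization of the fibre-reinforced shapes in \cite{DMW}. For these, and for every $W$, the model is correct if and only if
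\begin{equation}\label{eq:strand}
\frac{h}{c+\rho\sqrt c}\to0 .
\end{equation}
Otherwise the strands slip or buckle. If $\rho\to0$ and $h\gg c+\rho\sqrt c$, circular arcs cost no energy in the limit, although the model predicts a bending rigidity of order one.

Both thresholds have precursors. The terms $c$ and $\rho\sqrt c$ are the orders of the classical buckling strains for Rosen's shear mode \cite{R} and for a beam on an elastic foundation. The main point of Theorem \ref{thm:strands} is that no other mechanism sets in earlier. The corner singularity with exponent of order $\sqrt c$ appears in Piccinini and Spagnolo \cite{PiS}, and the corner conductance of order $\sqrt c$ in Keller \cite{K}. Condition \eqref{eq:log} is analogous to Zhikov's criterion for the density of smooth functions in weighted Sobolev spaces \cite{Z,APS}. To our knowledge, neither threshold has been established for the nonlinear rod theory before.

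The paper has three further sections. Section \ref{sec:model} contains the model and the statements. In Section \ref{sec:valid} we prove convergence, by testing the nonlinear strain with equilibrated stresses. In Section \ref{sec:fail} we construct the counterexamples.

\section*{Notation}

\begin{itemize}
\item We write $x=(x_1,x')$, identify $z\in\R^2$ with $(0,z)\in\R^3$, and set $(z_2,z_3)^\perp=(z_3,-z_2)$ and $x^\perp=(x')^\perp$. The index $\alpha$ takes the values $2,3$ and is summed when repeated.
\item $\Omega=(0,L)\times S$ and $\nabla_hy=(\partial_1y\,|\,h^{-1}\partial_2y\,|\,h^{-1}\partial_3y)$. A prime on a function of one variable is its derivative, and $\|\cdot\|$ is the $L^2$ norm.
\item Limits refer to $n\to\infty$, and the index $n$ is often omitted. Constants $C$ do not depend on $n$, and $a\simeq b$ means $a/C\le b\le Ca$.
\end{itemize}

\section{The mathematical model of high-contrast rods}\label{sec:model}

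\subsection{Rigidities and dimension reduction}

Fix $m\in(0,1)$. A \emph{design} is a measurable function $\varphi:S\to[0,1]$ with $\int_S\varphi=m|S|$. This includes both the sharp interface designs and the phase fields of \cite{DMW}. Given $h_n\to0$, $c_n\in(0,1]$ and designs $\varphi_n$, put $u_n=c_n+(1-c_n)\varphi_n$ and
\[
I_n(y)=\frac1{h_n^2}\int_\Omega u_n(x')\,W(\nabla_{h_n}y)\,\mathrm dx,\qquad y\in W^{1,2}(\Omega;\R^3).
\]
The Hessian of $W$ at the identity is $Q_3(G)=2\mu|\sym G|^2+\lambda(\operatorname{tr}G)^2$. Young's modulus and Poisson's ratio are $E=\mu(3\lambda+2\mu)/(\lambda+\mu)$ and $\nu=\lambda/(2\lambda+2\mu)$. Let $\bar x$ be the centre of mass of $u_n$ and $\hat x=x'-\bar x$. The rigidities of \cite[Section 2.2]{DMW} are $ED_n$ and $\mu T_n$, where
\[
D_n=\int_Su_n\,\hat x\otimes\hat x,\qquad T_n=\min_{w\in W^{1,2}(S)}\int_Su_n|\nabla w+x^\perp|^2 .
\]
Both are bounded and independent of the choice of origin. Moreover $D_n\ge C^{-1}\Id$, because at most half of the mass of $u_n$ lies in any strip of width $m|S|/(2\operatorname{diam}S)$. We denote by $w_n$ the minimizer with zero mean and put $\xi_n=\nabla w_n+x^\perp$.

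Suppose that $D_n\to D$ and $T_n\to T$. For $R\in W^{1,2}((0,L);SO(3))$ and $A=R^TR'$, the curvature and the twist are $k=(A_{12},A_{13})$ and $\tau=A_{23}$. Thus $Az=(k\cdot z)e_1+\tau z^\perp$ for $z\in\R^2$, and $(Re_1)'=-Rk$. The rod energy is
\[
I_0(R)=\frac12\int_0^L\big(E\,k\cdot Dk+\mu T\tau^2\big)\,\mathrm dx_1 .
\]
If $T=0$, the last term is absent and the formula defines $I_0$ for all measurable $R:(0,L)\to SO(3)$ with $Re_1\in W^{1,2}$. On the rest of $L^2(\Omega;\mathbb M^{3\times3})$ we put $I_0=+\infty$.

\begin{definition}\label{def:holds}
The rod model \emph{holds} for $(h_n,c_n,\varphi_n)$ if the following is true along every subsequence on which $D_n$ and $T_n$ converge.
\begin{itemize}
\item If $\nabla_{h_n}y_n\to F$ in $L^2(\Omega)$, then $\liminf I_n(y_n)\ge I_0(F)$.
\item If $I_0(F)<\infty$, there are $y_n$ with $\nabla_{h_n}y_n\to F$ in $L^2(\Omega)$ and $I_n(y_n)\to I_0(F)$.
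\item If $T>0$ and $\sup I_n(y_n)<\infty$, then $(\nabla_{h_n}y_n)$ is relatively compact in $L^2(\Omega)$.
\end{itemize}
\end{definition}

For fixed $c$ and $\varphi$ this is the convergence in \cite[Theorem 2.2]{DMW}, together with the usual compactness. All our counterexamples violate the first property.

\subsection{The case of arbitrary designs}

We call $W$ \emph{softening} if it is finite on $\{\det F=1\}$ and
\[
\limsup_{\det F=1,\ |F|\to\infty}\frac{W(F)}{|F|^2}<\frac\mu2 .
\]
An example with $\mu=1$ is $W=\frac14d^2+\frac34d^2/(1+d^2)$, where $d=\dist(F,SO(3))$. One may add $(\log\det F)^2$, extended by $+\infty$ for $\det F\le0$.

\begin{theorem}\label{thm:all}
Let $h_n\to0$ and $c_n\in(0,1]$.
\begin{itemize}
\item[(i)] If $\sqrt{c_n}\,|\log h_n|\to\infty$, the rod model holds for every sequence of designs and every $W$ satisfying 1.--4.
\item[(ii)] Otherwise there are designs $\varphi_n\in BV(S;\{0,1\})$ of uniformly bounded perimeter for which the rod model fails for every softening $W$.
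\end{itemize}
\end{theorem}

In part (i) the designs may in particular be minimizers of the functionals in \cite{DMW}, with weights and interface widths depending on $n$ in any way.

\subsection{The case of fibre strands}

\begin{definition}
Fix $\beta>0$. A \emph{strand design of size $\rho$} is a design that is the characteristic function of a union of at least two open convex sets $\omega_i\subset S$, such that each $\omega_i$ has diameter at most $\rho$, contains a disc of radius $\beta\rho$, and has distance at least $\beta\rho$ from the others.
\end{definition}

The number of strands is of order $\rho^{-2}$. We take $\beta$ so small, depending on $m$, that such designs exist for all small $\rho$. To obtain one, shrink the cells of a square grid of mesh $\rho/2$ that lie in $S$ by a common factor close to $\sqrt m$.

\begin{theorem}\label{thm:strands}
Let $W$ satisfy 1.--4., let $h_n\to0$ and $c_n\in(0,1]$, and let $\varphi_n$ be strand designs of size $\rho_n$. The rod model holds if and only if $h_n=o(c_n+\rho_n\sqrt{c_n})$.

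Moreover, suppose that $\rho_n\to0$ and $(c_n+\rho_n\sqrt{c_n})/h_n\to K\in[0,\infty)$. Then for every $R$ with constant curvature $k$ and zero twist there are $y_n$ with $\nabla_{h_n}y_n\to R$ uniformly and
\begin{equation}\label{eq:linear}
\limsup I_n(y_n)\le CK|k|,
\end{equation}
where $C$ is independent of $K$ and $k$.
\end{theorem}

The twist-to-bend ratio predicted by the model is $\Theta_n=E\lambda_{\min}(D_n)/(\mu T_n)$.

\begin{corollary}
If the rod model holds for a sequence of strand designs, then $h_n\Theta_n\to0$. Conversely, if $t_n\to\infty$ and $h_nt_n\to0$, there are contrasts and strand designs with $\Theta_n\simeq t_n$ for which it holds.
\end{corollary}

\begin{proof}
By Lemma \ref{lem:strand} below, $1/\Theta\simeq c+\rho^2\ge\frac23(c+\rho\sqrt c)$, so the first claim follows from Theorem \ref{thm:strands}. For the second take $c=\rho^2=1/t_n$.
\end{proof}

\section{Validity of the rod model}\label{sec:valid}

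In this section we prove Theorem \ref{thm:all}(i) and the sufficiency in Theorem \ref{thm:strands}. By the Urysohn property of $\Gamma$-convergence we may pass to subsequences. We therefore assume that $D_n\to D$, $T_n\to T$, and that one of two cases occurs:
\begin{itemize}
\item[(A)] condition \eqref{eq:log} holds, and we put $\bar\rho=\sqrt c$;
\item[(B)] the $\varphi_n$ are strand designs, $c\to0$ and \eqref{eq:strand} holds, and we put $\bar\rho=\max\{\rho,\sqrt c\}$.
\end{itemize}
Strand designs with $\inf c_n>0$ belong to case (A). In both cases
\begin{equation}\label{eq:small}
\delta_n:=\frac h{\bar\rho\sqrt c}\to0,\qquad\frac h{\sqrt c}\le C\delta_n .
\end{equation}

\subsection{Torsion and stress functions with small strain}

We first replace the solution of the torsion problem by fields that produce uniformly small strains. A single Lipschitz truncation loses too much, so we average over many levels. Integration over truncation levels was used by Lewis \cite{L}.

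\begin{lemma}\label{lem:trunc}
Let $f\in W^{1,2}(S)$ and $J\in\mathbb N$. There are $\tilde f\in W^{1,\infty}(S)$ and $\psi\in L^2(S)$ with $|\nabla\tilde f|\le C2^J$ and $\|\psi\|\le C\|\nabla f\|/J$ such that, almost everywhere,
\begin{equation}\label{eq:trunc}
|\nabla\tilde f+g|\le|\nabla f+g|+(1+|g|)\psi\qquad\text{for all }g\in\R^2 .
\end{equation}
If $f\in W^{1,2}_0(S)$, then $\tilde f$ can be taken to vanish on $\partial S$.
\end{lemma}

\begin{proof}
We use the Lipschitz truncation theorem \cite{AF,DKS} in the following form. There is $M\ge0$ with $\|M\|\le C\|\nabla f\|$, the maximal function of the gradient of an extension of $f$, such that for each $t>0$ some $f_t\in W^{1,\infty}(S)$ satisfies $|\nabla f_t|\le Ct$ and $\nabla f_t=\nabla f$ a.e.\ on $\{M\le t\}$. Zero boundary values can be preserved.

Put $\tilde f=J^{-1}\sum_{j=1}^Jf_{2^j}$. At a given point at most $M$ indices satisfy $2^j<M$, and the sum of these powers is at most $2M$. Hence $|\nabla\tilde f+g|\le|\nabla f+g|+(2CM+|g|M)/J$.
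\end{proof}

We call $\sigma\in L^2(S;\R^2)$ \emph{equilibrated} if $\int_S\sigma\cdot\nabla\zeta=0$ for all $\zeta\in W^{1,2}(S)$. Such a field has zero mean. An example is $u_n\xi_n$.

\begin{lemma}\label{lem:strand}
For a strand design $T_n\simeq c+\rho^2$. Moreover, there are $\tilde w\in W^{1,\infty}(S)$ and an equilibrated field $\sigma$ with $|\nabla\tilde w|+|\sigma|\le C$, such that $\sigma$ vanishes outside the strands, has zero mean on each of them, and
\[
\int_S\sigma\cdot x^\perp=\|\sigma\|^2\le T_n\le\int_Su|\nabla\tilde w+x^\perp|^2\le\|\sigma\|^2+Cc .
\]
\end{lemma}

\begin{proof}
Let $\Phi_i\in W_0^{1,2}(\omega_i)$ solve $-\Delta\Phi_i=2$. Comparison with supporting strips gives $0\le\Phi_i\le\rho\dist(\cdot,\partial\omega_i)$. The maximum principle for the harmonic functions $\Phi_i(\cdot+z)-\Phi_i$ then gives $|\nabla\Phi_i|\le\rho$. Put $\sigma=-\sum_i(\nabla\Phi_i)^\perp$, which is equilibrated and has zero mean on each strand.

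Since $\Phi_i+|x'|^2/2$ is harmonic, on $\omega_i$ we can write $\sigma=\nabla\tilde w+x^\perp$ with $|\nabla\tilde w|\le C$ and $|\tilde w|\le C\rho$. As the strands are $\beta\rho$ apart, $\tilde w$ extends to $S$ with Lipschitz constant $C$. Equilibrium gives $\|\sigma\|^2=\int\sigma\cdot x^\perp=\int\sigma\cdot\xi_n\le\|\sigma\|\sqrt{T_n}$, and the displayed chain follows.

Finally, $\|\sigma\|^2=2\sum_i\int\Phi_i\simeq\rho^2$ by the gradient bound and comparison with the inscribed discs, while $T_n\ge c/C$ because $u\ge c$.
\end{proof}

\begin{lemma}\label{lem:fields}
In cases (A) and (B) there are Lipschitz functions $\tilde w_n$ and equilibrated fields $\sigma_n$ such that $h\|\nabla\tilde w\|_\infty+h\|\sigma/u\|_\infty\to0$ and
\[
\limsup\int_Su|\nabla\tilde w+x^\perp|^2\le T,\quad\limsup\int_S\frac{|\sigma|^2}u\le T,\quad\int_S\sigma\cdot x^\perp\to T .
\]
In case (A) also $h\|\sigma\|_\infty/c\to0$. In case (B) the fields are those of Lemma \ref{lem:strand}.
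\end{lemma}

\begin{proof}
Case (B) follows from Lemma \ref{lem:strand}. In case (A) let $J=\lfloor\frac12\log_2(1/h)\rfloor$, so that $\sqrt c\,J\to\infty$ and $h2^J/c\to0$. Apply Lemma \ref{lem:trunc} to $w_n$. Since $\|\nabla w_n\|\le C/\sqrt c$, we have $\|\psi\|\to0$, and \eqref{eq:trunc} with $g=x^\perp$ gives the claims on $\tilde w$.

The field $u\xi_n$, extended by zero, is divergence free in $\R^2$. Hence $u\xi_n=-(\nabla\Phi)^\perp$, where Prandtl's function $\Phi$ is constant on each of the finitely many components of $\R^2\setminus\overline S$ and zero on the unbounded one. We have $\|\nabla\Phi\|^2\le\int|\nabla\Phi|^2/u=T_n$, so these constants are bounded. Using fixed cut-off functions, write $\Phi=f+\chi$, where $f\in W_0^{1,2}(S)$, $\|\nabla f\|\le C$ and $|\nabla\chi|\le C$.

Apply Lemma \ref{lem:trunc} to $f$ and put $\sigma=-(\nabla\tilde f+\nabla\chi)^\perp$. This field is equilibrated and bounded by $C2^J$. Now $\int\psi^2/u\le C/(cJ^2)\to0$. The choice $g=\nabla\chi$ in \eqref{eq:trunc} gives the bound on $\int|\sigma|^2/u$. The choice $g=-\nabla f$ gives $\sigma-u\xi_n\to0$ in $L^1$, and $\int u\xi_n\cdot x^\perp=T_n$ finishes the proof.
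\end{proof}

\subsection{Approximation by rotations}

Let $I_n(y_n)\le C$, and write $F=\nabla_hy_n$ and $d=\dist(F,SO(3))$. Then $\int_\Omega ud^2\le Ch^2$ and $\|d\|\le Ch/\sqrt c$.

The rigidity theorem \cite{FJM} states that on a bounded Lipschitz domain each $v\in W^{1,2}$ admits a rotation $Q$ with $\|\nabla v-Q\|\le C\|\dist(\nabla v,SO(3))\|$. The constant is invariant under dilations and uniform on uniformly bi-Lipschitz equivalent domains \cite{FJM2}. Let $(\omega,\ell)$ be $(S,1)$ or $(\omega_i,\rho)$. Cut $(0,L)\times h\omega$ into equal cylinders of length between $h\ell$ and $2h\ell$, apply the theorem to unions of two consecutive cylinders, and join consecutive rotations by geodesics. This yields a Lipschitz map $R_\omega:[0,L]\to SO(3)$ with
\begin{equation}\label{eq:rigid}
\int_{(0,L)\times\omega}\big(|F-R_\omega|^2+h^2\ell^2|R_\omega'|^2\big)\le C\int_{(0,L)\times\omega}d^2 .
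\end{equation}

Given any Lipschitz map $R:[0,L]\to SO(3)$, put $A=R^TR'$ and $G=R^TF-\Id$, and write $y=\bar y(x_1)+hR(\hat x+v)$ with $\int_Sv\,\mathrm dx'=0$. With $b=R^T\bar y'-e_1$, differentiation and Poincar\'e's inequality give
\begin{equation}\label{eq:decomp}
Ge_\alpha=\partial_\alpha v,\qquad Ge_1=b(x_1)+hA\hat x+h(Av+\partial_1v),\qquad\|v\|\le C\|G\| .
\end{equation}
The last estimate of the next lemma is the one that excludes buckling.

\begin{lemma}\label{lem:frame}
One can choose $R=R_n$ so that
\[
\|G\|\le\frac{Ch}{\sqrt c},\qquad\|A\|\le\frac C{\bar\rho},\qquad\int_\Omega u|Ge_1|^2\le Ch\delta_n .
\]
\end{lemma}

\begin{proof}
If $\bar\rho=\sqrt c$, take $R=R_S$. Assume now that we are in case (B) with $\rho>\sqrt c$. For a family $(f_i)$ of functions of $x_1$ put $[f_i]^2=\sum_i|\omega_i|\,\|f_i\|^2$. Let $v$ be the function associated with $R_S$, and let $y_i$, $v_i$, $p_i$ be the means of $y$, $v$, $x'$ over $\omega_i$. Put $q_i=y_i'-R_{\omega_i}e_1$. Since $u=1$ on the strands, \eqref{eq:rigid} and \eqref{eq:decomp} give
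\[
[R_{\omega_i}']\le C/\rho,\qquad[q_i]\le Ch,\qquad[R_{\omega_i}-R_S]+[v_i]\le Ch/\sqrt c .
\]
As $\sum_i|\omega_i|=m|S|$, Chebyshev's inequality provides an index $j$ for which the $L^2$ norms of the $j$-th members of all four families obey the same bounds, with a larger $C$. Take $R=R_{\omega_j}$. The first two estimates follow.

For the third, put $g_i=(R_{\omega_i}-R)e_1$ and
\[
f_i=y_i-y_j-hR(p_i-p_j)=h(R_S-R)(p_i-p_j)+hR_S(v_i-v_j).
\]
Then $f_i'-g_i=q_i-q_j-hR'(p_i-p_j)$, and therefore
\[
[f_i]\le Ch^2/\sqrt c,\qquad[f_i'-g_i]\le Ch/\rho,\qquad[g_i']\le C/\rho .
\]
For $0<\ell\le L$ and $f,g\in W^{1,2}(0,L)$ one has
\[
\|g\|\le C\big(\ell\|g'\|+\ell^{-1}\|f\|+\|f'-g\|\big).
\]
Indeed, on intervals of length about $\ell$ one compares $g$ with its average against a smooth bump function and integrates $f'$ by parts in that average. With $\ell=h\rho^{1/2}c^{-1/4}\to0$ and $\rho>\sqrt c$ we get $[g_i]^2\le Ch^2/(\rho\sqrt c)=Ch\delta_n$. By \eqref{eq:rigid} this bounds the integral of $|Ge_1|^2$ over the strands. The soft material contributes at most $c\|G\|^2\le Ch^2$.
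\end{proof}

\subsection{Passage to the limit}

\begin{proof}[Proof of Theorem \ref{thm:all}(i) and of the sufficiency in Theorem \ref{thm:strands}]
\leavevmode

\emph{Step 1: moments of the strain.} Let $I_n(y_n)\le C$, take $R_n$ from Lemma \ref{lem:frame}, and let $k_n,\tau_n$ be its curvature and twist. These need not be bounded in $L^2$. The strain $U=\sqrt{F^TF}-\Id$ satisfies $|U|\le d$ and
\begin{equation}\label{eq:strain}
2U=G+G^T+G^TG-U^2 .
\end{equation}
Assume first that $T>0$, and multiply $\sigma_n$ by a factor tending to $1$ so that $\int\sigma\cdot x^\perp=T$. Define
\[
\tilde k_n=\frac1hD_n^{-1}\int_Su\,U_{11}\hat x\,\mathrm dx',\qquad\tilde\tau_n=\frac2{hT}\int_S\sigma_\alpha U_{1\alpha}\,\mathrm dx' .
\]
Both are bounded in $L^2(0,L)$ by the Cauchy--Schwarz inequality with weight $u$. Insert \eqref{eq:strain} and \eqref{eq:decomp}, and use $\int u\hat x=0$, $\int\sigma=0$ and $\int\sigma_\alpha\partial_\alpha v_1=0$. This gives
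\begin{align*}
D_n(\tilde k_n-k_n)&=\partial_1\!\int_Su\,v_1\hat x+\int_Su\,(Av)_1\hat x+\frac1{2h}\int_Su\big(|Ge_1|^2-|Ue_1|^2\big)\hat x,\\
T(\tilde\tau_n-\tau_n)&=\partial_1\!\int_S\sigma\cdot v+\int_S\sigma\cdot Av+\frac1h\int_S\sigma_\alpha\big(Ge_1\cdot Ge_\alpha-(U^2)_{1\alpha}\big).
\end{align*}
In each line the integral under $\partial_1$ is $O(h/\sqrt c)$ in $L^2(0,L)$, and the middle term is $O(\delta_n)$ in $L^1(0,L)$. By Lemma \ref{lem:frame}, the last term of the first line is also $O(\delta_n)$ in $L^1$.

Consider the last term of the second line. In case (A) its $L^1$ norm is at most $Ch\|\sigma\|_\infty/c\to0$. In case (B), on the $i$-th strand, $G$ differs from $R^TR_{\omega_i}-\Id$ by a function whose $L^2$ norm over all strands is at most $Ch$. The matrix $R^TR_{\omega_i}-\Id$ does not depend on $x'$, and $\sigma$ has zero mean on $\omega_i$. So the part that is quadratic in this matrix vanishes, and the $L^1$ norm is at most $Ch^{-1}(h\|G\|+h^2)\to0$.

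Let $\tilde A_n$ be the skew matrix with curvature $\tilde k_n$ and twist $\tilde\tau_n$. We have shown that
\begin{equation}\label{eq:A}
A_n=\tilde A_n+f_n'+g_n,\qquad\|f_n\|\le Ch/\sqrt c,\qquad\|g_n\|_{L^1}\to0 .
\end{equation}

\emph{Step 2: compactness.} By \eqref{eq:A},
\[
(R_n-R_nf_n)'=R_n\tilde A_n-R_n'f_n+R_ng_n,\qquad\|R_n'f_n\|_{L^1}\le C\delta_n .
\]
Thus $R_n-R_nf_n$ is bounded in $W^{1,1}$, while $R_nf_n\to0$ in $L^2$. Along a subsequence, $R_n\to R$ in $L^2$, hence $\nabla_hy_n\to R$ in $L^2$, and $\tilde A_n\rightharpoonup A$ in $L^2$. In the limit $R'=RA$. So $R\in W^{1,2}$, and its curvature and twist are the weak limits $k,\tau$ of $\tilde k_n,\tilde\tau_n$.

If $T=0$, convergence of $\nabla_hy_n$ is assumed in Definition \ref{def:holds}, so again $R_n\to R$ in $L^2$. The first column of \eqref{eq:A} involves only the curvature and remains valid. It gives $(Re_1)'=-Rk$, where $k$ is the weak limit of $\tilde k_n$.

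\emph{Step 3: lower bound.} For symmetric $\Sigma$ let $Q^*(\Sigma)$ be the supremum of $2\Sigma:V-Q_3(V)$ over symmetric $V$. Uniformly in $F$,
\begin{equation}\label{eq:fenchel}
W(F)\ge\Sigma:U-\big(\tfrac12+o(1)\big)Q^*(\Sigma)\qquad\text{as }\Sigma\to0 .
\end{equation}
Indeed, by assumption 3, $\Sigma:U>W(F)$ forces $d\le C|\Sigma|$, and then $W(F)=W(\Id+U)=\frac12Q_3(U)+o(|\Sigma|^2)$. For bounded functions $\hat k(x_1)$ and $\hat\tau(x_1)$, with $\hat\tau=0$ if $T=0$, choose
\[
\Sigma=hE(\hat k\cdot\hat x)\,e_1\otimes e_1+\frac{h\mu\hat\tau}u(e_1\otimes\sigma+\sigma\otimes e_1).
\]
It tends to zero uniformly, and $Q^*(\Sigma)=h^2E(\hat k\cdot\hat x)^2+h^2\mu\hat\tau^2|\sigma|^2/u^2$. Multiply \eqref{eq:fenchel} by $u/h^2$ and integrate. By Step 2 and Lemma \ref{lem:fields},
\[
\liminf I_n(y_n)\ge\int_0^L\Big(E\,\hat k\cdot Dk+\mu T\hat\tau\tau-\tfrac12E\,\hat k\cdot D\hat k-\tfrac12\mu T\hat\tau^2\Big)\mathrm dx_1 .
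\]
The supremum over $\hat k$ and $\hat\tau$ is $I_0(R)$.

\emph{Step 4: upper bound.} For smooth $R$ we use the ansatz of \cite{MM}, with $\tilde w_n$ normalized to have zero mean:
\begin{equation}\label{eq:recovery}
\begin{gathered}
y_n=\int_0^{x_1}Re_1+hR\hat x+h^2Rz,\\
z=\tau(\tilde w_n+\bar x^\perp\cdot x')e_1-\nu\big((k\cdot\hat x)\hat x-\tfrac12|\hat x|^2k\big).
\end{gathered}
\end{equation}
Then $R^T\nabla_hy_n=\Id+hG_0+o(h)$ uniformly, where $G_0=(A\hat x\,|\,\partial_2z\,|\,\partial_3z)$ and
\[
\sym G_0=(k\cdot\hat x)\operatorname{diag}(1,-\nu,-\nu)+\tau\sym\big(e_1\otimes(\nabla\tilde w+x^\perp)\big).
\]
Thus $Q_3(G_0)=E(k\cdot\hat x)^2+\mu\tau^2|\nabla\tilde w+x^\perp|^2$. By Lemma \ref{lem:fields}, $hG_0\to0$ uniformly and $\int u|G_0|^2\le C$. Taylor expansion gives $\limsup I_n(y_n)\le I_0(R)$.

Smooth maps are dense in $W^{1,2}((0,L);SO(3))$. If $T=0$ and $I_0(R)<\infty$, write $R$ as a $W^{1,2}$ frame with the same first column, composed with a rotation about $e_1$ by a measurable angle. Approximating the angle almost everywhere by smooth functions makes both $R$ and $k$ converge in $L^2$. A diagonal argument completes the proof.
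\end{proof}

\section{Failure of the rod model}\label{sec:fail}

\subsection{Buckling and slip of fibre strands}

Let $p_i$ be the centroid of $\omega_i$. Choose smooth cut-off functions $\chi_i$ that equal $1$ on $\omega_i$, are supported within distance $\beta\rho/3$ of it, and satisfy $|\nabla^l\chi_i|\le C\rho^{-l}$ for $l\le2$. The map $p(x')=x'+\sum_i\chi_i(x')(p_i-x')$ satisfies
\[
p=p_i\text{ on }\omega_i,\qquad|p-x'|\le C\rho,\qquad|\nabla p|\le C,\qquad|\nabla^2p|\le C/\rho .
\]
Such approximations of the identity are also used in \cite{EKR}.

\begin{proof}[End of the proof of Theorem \ref{thm:strands}]
If \eqref{eq:strand} fails, then $(c+\rho\sqrt c)/h\to K<\infty$ along a subsequence. We may assume that $D_n$ and $T_n$ converge, and that either $\rho\to0$ or $\inf\rho_n>0$. Let $R(t)=\exp(tA)$ have constant curvature $k\ne0$ and zero twist, and put $\kappa=|k|$. (For $k=0$, \eqref{eq:linear} is trivial.)

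\emph{Buckling: $\rho\to0$.} We shorten the rod slightly and coil each strand into a helix, so that bending restores the length of the strand. In this part the constants, including those in $O(\cdot)$, do not depend on $k$ or $K$. Put $M=\kappa(1+\|p\|_\infty)$ and
\[
s(x')=\sqrt{2h(M-k\cdot p(x'))},\qquad\theta^2=\rho+\frac{\rho\sqrt c}h,\qquad\Lambda=\frac\theta{\rho\sqrt h}.
\]
Then $s+|\nabla s|\le C\sqrt{\kappa h}$, $\theta$ is bounded, and $\rho/\theta\to0$. Let $N(t)=(0,\cos t,\sin t)$, always evaluated at $t=\Lambda x_1$. The rotation $P=\exp\big(s(N\otimes e_1-e_1\otimes N)\big)$ satisfies $Pe_1=\cos s\,e_1+\sin s\,N$ and tends to $\Id$ uniformly. Define
\[
X(x)=(1-hM)x_1e_1+hp-\frac{\sin s}\Lambda N'+hP(x'-p).
\]
We have $N''=-N$, $1-hM=\cos s-h\,k\cdot p+o(h)$ and $|\partial_1P|\,|x'-p|\le C\sqrt\kappa\,\theta$. Therefore
\begin{align*}
\partial_1X&=Pe_1-h(k\cdot p)e_1+O(h\sqrt\kappa\,\theta)+o(h),\\
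h^{-1}\partial_\alpha X&=Pe_\alpha+(\Id-P)\partial_\alpha p+\partial_\alpha P(x'-p)-\frac{\cos s\,\partial_\alpha s}{h\Lambda}N' .
\end{align*}
The last three terms of the second line vanish on the strands and are $O(\sqrt{\kappa h}+\sqrt\kappa\rho/\theta)$ elsewhere. Also $X_1=x_1+o(1)$ and $(X_2,X_3)=hp+o(h)$, uniformly.

Now bend the rod by setting $y_n=\int_0^{X_1}Re_1+R(X_1)(0,X_2,X_3)$. Then
\[
R(X_1)^T\nabla_hy_n=\big(\Id+k\cdot(X_2,X_3)\,e_1\otimes e_1\big)\nabla_hX=\nabla_hX+h(k\cdot p)\,e_1\otimes e_1+o(h).
\]
The two terms containing $h\,k\cdot p$ cancel. So $\nabla_hy_n\to R$ uniformly, and its distance from $SO(3)$ is $O(h\sqrt\kappa\,\theta)+o(h)$ on the strands, with an additional $O(\sqrt{\kappa h}+\sqrt\kappa\rho/\theta)$ in the soft material. Since $W\le Cd^2$ near $SO(3)$,
\[
I_n(y_n)\le C\kappa\Big(\theta^2+\frac ch+\frac{c\rho^2}{\theta^2h^2}\Big)+o(1)\le C\kappa\,\frac{c+\rho\sqrt c}h+o(1).
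\]
This proves \eqref{eq:linear}. As $I_0(R)\ge\kappa^2/C$, the lower bound in Definition \ref{def:holds} fails for large $\kappa$.

\emph{Slip: $\inf\rho_n>0$.} Now $c\le Ch^2$. Along a subsequence $p$ converges in $C^1(\overline S)$, the points $\bar x,p_1,p_2$ converge, and we choose $k=\lim(p_1-p_2)\neq0$. The functions $g_n=k\cdot(p-\bar x)$ converge in $C^1$ to a non-constant function $g$. For small fixed $\eta>0$ modify \eqref{eq:recovery} to
\[
y_n^\eta=y_n-h\eta x_1g_n(x')Re_1 .
\]
Then $\nabla_hy_n^\eta\to F:=R(\Id-\eta x_1e_1\otimes\nabla g)$ uniformly. This is not a field of rotations, so $I_0(F)=+\infty$. On the other hand $\nabla g_n=0$ on the strands, so the strain is $O(h)$ there and $O(\eta+h)$ elsewhere. Hence $I_n(y_n^\eta)\le C+Cc\eta^2/h^2\le C$, and the lower bound fails again.
\end{proof}

\subsection{Concentration along a chain of contact points}

We turn to Theorem \ref{thm:all}(ii). Passing to a subsequence, assume that
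\begin{equation}\label{eq:bad}
\sqrt c\,|\log h|\le K .
\end{equation}
In particular $c\to0$.

By Vitali's covering theorem there is a finite union $S_0$ of discs, with disjoint closures contained in $S$, such that $|S_0|=m|S|$. On the disc with centre $z_i$ and radius $r_i$ put $w_0=-z_i^\perp\cdot x'$ and $\Phi_0=(r_i^2-|x'-z_i|^2)/2$. Extend $w_0$ to a Lipschitz function on $S$ and $\Phi_0$ by zero. Then
\[
T_0:=\frac\pi2\sum_ir_i^4=\int_{S_0}|\nabla w_0+x^\perp|^2=\int_S|\nabla\Phi_0|^2=2\int_S\Phi_0 .
\]
Choose coordinates so that one of the discs is $B(0,4\ell)$. Put $N=\lceil c^{-1/2}\rceil$, $a=\ell/(2N)$ and $q_j=(\ell+2aj,0)$ for $0\le j\le N$. Let $r(x')$ be the distance from $x'$ to the nearest $q_j$, let $\delta(x_2)=r(x_2,0)$, and let
\[
Z=\{\ell<x_2<2\ell,\ |x_3|<\delta(x_2)\}.
\]
This is a chain of $N$ squares that touch at their corners. Its perimeter is $2\sqrt2\,\ell$ and its area is $\ell a$. The stiff material of our design $\varphi_n$ occupies $S_0\setminus Z$ and one further disc of area $\ell a$ in $S\setminus\overline{S_0}$. The perimeter is thus bounded. We may assume that $D_n\to D$ and $T_n\to T$.

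\begin{lemma}\label{lem:conc}
Under \eqref{eq:bad} there is $\eta>0$ such that, for every $M>0$,
\[
\liminf\int_{\{h|\xi_n|>M\}}u|\xi_n|^2\ge\eta .
\]
\end{lemma}

\begin{proof}
Put $\mathcal E(t)=\int_{\{r<t\}}u|\xi_n|^2$, and note that $a\simeq Na^2\simeq\sqrt c$.

\emph{Step 1: $T<T_0$.} On the strip $\ell<x_2<2\ell$ let
\[
\zeta=\tfrac12+\tfrac12\min\{r/a,1\}^{\sqrt c}\,\max\{-1,\min\{x_3/\delta,1\}\}.
\]
It equals $1$ for $x_3\ge a$ and $0$ for $x_3\le-a$. The gradient of the last factor vanishes outside $Z$ and is at most $C/r$ in $Z$, where $u=c$. Hence $\nabla\zeta$ is supported in $\{r\le2a\}$, and
\[
u|\nabla\zeta|^2\le Cc\,(r/a)^{2\sqrt c}r^{-2},\qquad\int u|\nabla\zeta|^2\le CN\sqrt c\le C .
\]
Fix $\chi\in C_c^\infty((\ell,2\ell)\times(-\ell,\ell))$ with $\int x_2\chi(x_2,0)\,\mathrm dx_2=1$. By the divergence theorem, $\int_{\{x_3>0\}}x^\perp\cdot\nabla\chi=1$. Since the area of $\{r\le2a\}$ tends to zero, so does $\int u\chi\,x^\perp\cdot\nabla\zeta$. The competitor $w_0-t\chi\zeta$ therefore gives $T\le T_0-2t+Ct^2$, which is less than $T_0$ for small $t>0$.

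\emph{Step 2: energy near the corners.} Fix $s>0$ and put $b=ae^{-s/\sqrt c}$. On the same strip let
\[
\theta=\min\{r/b,1\}^{\sqrt c}\,\min\{(2-|x_3|/\delta)_+,1\}.
\]
This function vanishes where $r>3a$ and on the vertical lines through the $q_j$. Between the lines through $q_{j-1}$ and $q_j$ put $\Phi=\Phi_0+\theta(\Phi_0(q_j)-\Phi_0)$, and outside the strip put $\Phi=\Phi_0$. Then $\Phi\in W^{1,2}_0(S)$ and $|\Phi-\Phi_0|\le Ca$.

On $\{r>b\}$ the gradient of $\Phi$ vanishes in the soft material, and it is at most $|\nabla\Phi_0|+Car^{-1}\mathbf 1_{\{r\le3a\}}$ in the stiff one. On $\{r<b\}$ we have $|\nabla\theta|^2/u\le C(r/b)^{2\sqrt c}r^{-2}$, because in $Z$ only the first factor of $\theta$ varies. Thus, with $C$ independent of $s$,
\begin{align*}
\Big(\int_{\{r>b\}}\frac{|\nabla\Phi|^2}u\Big)^{1/2}&\le\sqrt{T_0}+C\Big(Na^2\log\frac{3a}b\Big)^{1/2}\le\sqrt{T_0}+C\sqrt s+o(1),\\
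\int_{\{r<b\}}\frac{|\nabla\Phi|^2}u&\le\frac{CNb^2}c+\frac{CNa^2}{\sqrt c}\le C+o(1).
\end{align*}
Since $-\int(\nabla\Phi)^\perp\cdot\xi_n=2\int\Phi\to T_0$, the Cauchy--Schwarz inequality yields
\[
T_0\le\big(\sqrt{T_0}+C\sqrt s\big)\sqrt T+C\liminf\sqrt{\mathcal E(b)} .
\]
By Step 1 we can fix $s$ so small that $\liminf\mathcal E(b)>0$.

\emph{Step 3: propagation to smaller discs.} In each of the disjoint discs $B(q_j,a)$, let $v_j$ solve $\operatorname{div}(u\nabla v_j)=0$ with boundary values $w_n+q_j^\perp\cdot x'$. The field $\xi_n-\nabla v_j$ is $u$-orthogonal to gradients of functions in $W_0^{1,2}(B(q_j,a))$, and it differs from $(x'-q_j)^\perp$ by such a gradient. So $\int_{B(q_j,a)}u|\xi_n-\nabla v_j|^2\le Ca^4$. Consequently
\[
\mathcal F(t)=\sum_j\int_{B(q_j,t)}u|\nabla v_j|^2\quad\text{satisfies}\quad\sup_{t\le a}\big|\sqrt{\mathcal F(t)}-\sqrt{\mathcal E(t)}\big|\le C\sqrt N a^2\to0 .
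\]
In $B(q_j,a)$ the coefficient $u$ depends only on the polar angle about $q_j$. Expanding in the $u$-orthonormal periodic solutions of $-(uf_l')'=\gamma_l^2uf_l$, with $\gamma_l\ge0$, gives $v_j=\sum_lb_lr^{\gamma_l}f_l$. The energy of $v_j$ in $B(q_j,t)$ is then $\sum_l\gamma_lb_l^2t^{2\gamma_l}$. So $\mathcal F$ is a sum of powers with non-negative coefficients, and H\"older's inequality gives
\[
\mathcal F\big(a(b/a)^\vartheta\big)\ge\mathcal F(b)^\vartheta\,\mathcal F(a)^{1-\vartheta}\qquad\text{for }\vartheta\ge1 .
\]
Fix $\vartheta\ge\max\{1,K/s\}$. By \eqref{eq:bad}, $a(b/a)^\vartheta\le ah$. Since $\mathcal F(a)\le C$, Step 2 shows that $\eta:=\liminf\mathcal E(ah)>0$. The set $\{r<ah\}$ has area at most $CNa^2h^2$. Its part on which $h|\xi_n|\le M$ therefore contributes at most $CM^2Na^2\to0$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}(ii)]
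If $h/\sqrt c$ does not tend to zero, any fixed strand design is a counterexample by Theorem \ref{thm:strands}. So assume $h/\sqrt c\to0$ and take the designs above. For $\tau>0$ let $R(t)=\exp(tA)$ have zero curvature and twist $\tau$, and put
\[
y_n=Xe_1+hR(X)x',\qquad X=x_1+h^2\tau w_n(x').
\]
Then
\[
\nabla_hy_n=R(X)(\Id+h\tau x^\perp\otimes e_1)(\Id+h\tau e_1\otimes\nabla w_n)=:R(X)(\Id+H)
\]
has determinant $1$. It converges to $R(x_1)$ in $L^2$, because $h\|w_n\|_{W^{1,2}}\le Ch/\sqrt c\to0$. For $h\tau\le1$,
\[
|H|\le Ch\tau(1+|\xi_n|),\qquad|\sym H-h\tau\sym(e_1\otimes\xi_n)|\le Ch^2\tau^2(1+|\xi_n|).
\]
As $W$ is softening, $W(F)\le C|F-\Id|^2$ whenever $\det F=1$. Also $\big||\Id+H|-h\tau|\xi_n|\big|\le2+o(1)\,h\tau|\xi_n|$ for large $n$. Hence there are $\mu'>0$, $M>1$ and a function $\omega$ with $\omega(0+)=0$, all independent of $\tau$, such that for $0<\varepsilon<1$ and large $n$
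\[
\frac{W(\Id+H)}{h^2\tau^2}-\frac\mu2|\xi_n|^2\le
\begin{cases}
\omega(\varepsilon)(1+|\xi_n|^2)&\text{if }h\tau|\xi_n|\le\varepsilon,\\
C|\xi_n|^2&\text{if }\varepsilon<h\tau|\xi_n|\le M,\\
-\mu'|\xi_n|^2&\text{if }h\tau|\xi_n|>M .
\end{cases}
\]
Here $C$ does not depend on $\varepsilon$ or $\tau$.

We choose $\tau$ so that the middle range is negligible. For the values $\tau=(M/\varepsilon)^l$, $l=1,\dots,J$, the middle ranges are disjoint subsets of $S$. So for one of these values, along a subsequence, the integral of $u|\xi_n|^2$ over the middle range is at most $T_n/J$. With Lemma \ref{lem:conc} we obtain
\[
\limsup I_n(y_n)\le L\tau^2\Big(\frac{\mu T}2-\mu'\eta+C\omega(\varepsilon)+\frac CJ\Big).
\]
For small $\varepsilon$ and large $J$ this is less than $I_0(R)=\frac12L\mu T\tau^2$.
\end{proof}

\section*{Conclusions}

The dimension reduction behind \cite{DMW} extends to arbitrary designs of fixed volume fraction as long as $c\gg|\log h|^{-2}$. Under the hypotheses on $W$ made there, no better condition is possible, with or without a perimeter bound. For well separated convex strands of size $\rho$ the exact condition is $h\ll c+\rho\sqrt c$. Splitting the stiff material into more strands thus raises the predicted twist-to-bend ratio but narrows the range of validity, and ratios of order $1/h$ are out of reach for these designs.

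Some questions remain open. We have not identified the $\Gamma$-limits beyond the thresholds. The necessity of \eqref{eq:log} is proved only for softening energies, and a particular non-softening $W$ may allow a weaker condition. When $T_n\to0$, our limit records only that twisting is free at the scale of the bending energy. Finally, the counterexamples are admissible designs, and we do not claim that they minimize the functionals of \cite{DMW}.

\begin{thebibliography}{99}
\bibitem{AF} E.~Acerbi and N.~Fusco. An approximation lemma for $W^{1,p}$ functions. In \emph{Material Instabilities in Continuum Mechanics}, 1--5. Oxford University Press, 1988.
\bibitem{APS} L.~Ambrosio, A.~Pinamonti and G.~Speight. Weighted Sobolev spaces on metric measure spaces. arXiv:1406.3000.
\bibitem{CK} F.~Christowiak and C.~Kreisbeck. Asymptotic rigidity of layered structures and its application in homogenization theory. \emph{Arch. Ration. Mech. Anal.}, 235:51--98, 2020.
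\bibitem{DKS} L.~Diening, C.~Kreuzer and E.~S\"uli. Finite element approximation of steady flows of incompressible fluids with implicit power-law-like rheology. \emph{SIAM J. Numer. Anal.}, 51:984--1015, 2013.
\bibitem{DMW} P.~Dondl, A.~Maione and S.~Wolff-Vorbeck. Phase field model for multi-material shape optimization of inextensible rods. arXiv:2209.04538.
\bibitem{EKR} D.~Engl, C.~Kreisbeck and A.~Ritorto. Asymptotic analysis of deformation behavior in high-contrast fiber-reinforced materials: rigidity and anisotropy. arXiv:2105.03971.
\bibitem{FJM} G.~Friesecke, R.~D. James and S.~M\"uller. A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. \emph{Comm. Pure Appl. Math.}, 55:1461--1506, 2002.
\bibitem{FJM2} G.~Friesecke, R.~D. James and S.~M\"uller. A hierarchy of plate models derived from nonlinear elasticity by Gamma-convergence. \emph{Arch. Ration. Mech. Anal.}, 180:183--236, 2006.
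\bibitem{K} J.~B. Keller. Effective conductivity of periodic composites composed of two very unequal conductors. \emph{J. Math. Phys.}, 28:2516--2520, 1987.
\bibitem{L} J.~L. Lewis. On very weak solutions of certain elliptic systems. \emph{Comm. Partial Differential Equations}, 18:1515--1537, 1993.
\bibitem{MV} M.~Marohni\'c and I.~Vel\v{c}i\'c. General homogenization of bending-torsion theory for inextensible rods from 3D elasticity. arXiv:1402.4514.
\bibitem{MM} M.~G. Mora and S.~M\"uller. Derivation of the nonlinear bending-torsion theory for inextensible rods by $\Gamma$-convergence. \emph{Calc. Var. Partial Differential Equations}, 18:287--305, 2003.
\bibitem{N} S.~Neukamm. Rigorous derivation of a homogenized bending-torsion theory for inextensible rods from three-dimensional elasticity. \emph{Arch. Ration. Mech. Anal.}, 206:645--706, 2012.
\bibitem{PS} R.~Paroni and A.~Sili. Non-local effects by homogenization or 3D-1D dimension reduction in elastic materials reinforced by stiff fibers. arXiv:1503.07453.
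\bibitem{PiS} L.~C. Piccinini and S.~Spagnolo. On the H\"older continuity of solutions of second order elliptic equations in two variables. \emph{Ann. Scuola Norm. Sup. Pisa}, 26:391--402, 1972.
\bibitem{R} B.~W. Rosen. Mechanics of composite strengthening. In \emph{Fiber Composite Materials}, 37--75. American Society for Metals, 1965.
\bibitem{Z} V.~V. Zhikov. Density of smooth functions in weighted Sobolev spaces. \emph{Dokl. Math.}, 88:669--673, 2013.
\end{thebibliography}
\end{document}
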